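# Posterior Matching Is Not All or Nothing: Exact Rates from Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior matching conveys a message point in $\mathbb R^d$ over a memoryless channel with feedback. Its rate measures how fast a convex set carrying the posterior can shrink. Mesa, Ma, Gorantla and Coleman built such schemes by optimal transport and stated an all-or-nothing law: a scheme that recovers the message point achieves capacity. We show that this law fails in every dimension $d\ge2$, and we find a formula to replace it.

We treat schemes whose maps are smooth near almost every point, with log-integrable bounds. A reliable scheme of this kind has Lyapunov exponents $0\le\chi_1\le\dots\le\chi_d$ that sum to the mutual information $C$. Its rate is at least the sum of the $d$ smallest numbers $\alpha\cdot\chi$, $\alpha\in\mathbb N^d\setminus\{0\}$, with equality under a nondegeneracy condition. A nondegenerate scheme in this class therefore achieves $C$ if and only if it is reliable and $\chi_d\le2\chi_1$. The Brenier scheme is nondegenerate on an open dense set of smooth positive channels with any given finite output alphabet. If decoding sets are measured by diameter, the rate is $d\chi_1$, without any nondegeneracy assumption.

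On an explicit family of weak channels, the Brenier scheme achieves a fraction of capacity tending to $3/4$ for $d=2$, to $2/5$ for $d=3$, and to $0$ for $d\ge4$. For the quaternary symmetric channel on the square, it achieves capacity when the noise is small.

**Index Terms:** feedback communication, posterior matching, optimal transport, Lyapunov exponents, random dynamical systems.

## I. Introduction

An encoder holds a point $W$ of a convex set $\mathsf W\subset\mathbb R^d$ and signals across a memoryless channel with feedback. In posterior matching (PM), each output $y$ triggers a fixed map $S_y$ that spreads the posterior back into the uniform prior. The next input is a fixed function of the displaced message point. The scheme needs no block length and no common randomness, and it conveys $nC$ nats about $W$ in $n$ channel uses.

To use this information the decoder must locate $W$. In one dimension it outputs an interval. In higher dimensions Mesa, Ma, Gorantla and Coleman [1] ask for a convex set, and define the rate as the decay exponent of its volume. Their central question is when this rate equals $C$.

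The answer depends on how the information is divided among directions. In the plane, the posterior is a strip of length about $e^{-n\chi_1}$ and width about $e^{-n\chi_2}$, where $\chi_1+\chi_2=C$. Nonlinear maps bend the strip, so that it departs from its chord by about $e^{-2n\chi_1}$. Its convex hull then has area about $e^{-n\min(C,\,3\chi_1)}$. This paper turns that picture into a theorem in every dimension.

### A. Previous and Related Work

Shayevitz and Feder [2] introduced PM on the unit interval, unifying the schemes of Horstein [3] and of Schalkwijk and Kailath [4]. They proved that it achieves the mutual information under regularity and ergodicity conditions. A shared dither simplifies the analysis [5], [6]. Variants with finitely many messages have a non-asymptotic theory; see [7] and its references.

Ma and Coleman [8] proposed optimal transport maps for $d\ge2$. The closest work to ours is [1], whose main theorem asserts that reliability, ergodicity of the encoder, and achievability of all rates below capacity are equivalent. Its decoding sets are preimages of convex sets under the encoder maps. For $d\ge2$ such sets need not be convex. Theorem 7.1 shows that no other choice of sets repairs the implication from reliability to capacity.

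Several of our tools come from dynamics and analysis:

- Integer combinations of Lyapunov exponents govern non-stationary normal forms [9]–[11], where $\chi_d<2\chi_1$ is the known condition for linearization. Melnick [11] applies ergodic theorems to Taylor polynomials, as we do.
- A count of lowest-order monomials appears in Gressman's work on affine curvature [12].
- Lemma 5.1 adapts Mañé's proof of Pesin's formula [13]; see [14] for random diffeomorphisms. Lemma 5.3 follows Le Jan [15].
- The argument about atoms in Theorem 6.7 is in the manner of Furstenberg and Kifer [16].
- The limiting exponents in Theorem 7.1, including the sign change at $d=4$, are those found for isotropic potential flows by Le Jan [17] and by Baxendale and Harris [18].

### B. Main Contribution

Our results concern *tame* schemes, whose maps are smooth near almost every point with log-integrable bounds (Definition 4.1). These include the Brenier schemes of discrete memoryless channels with positive transition probabilities and polyhedral input cells.

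- **(a)** For a reliable tame scheme we bound the rate below by an explicit function of its Lyapunov exponents. We prove a matching converse, valid for all convex decoding sets, when the scheme is nondegenerate. This gives a necessary and sufficient condition for such a scheme to achieve capacity (Theorem 6.5).
- **(b)** We show that nondegeneracy is generic for Brenier schemes of smooth positive channels with finitely many outputs (Theorem 4.6). In the plane, a reliable tame Brenier scheme obeys the formula unless it is locally affine or preserves a line field (Theorem 6.7).
- **(c)** We evaluate the rate for two families of channels. One gives reliable schemes with rate strictly between $0$ and $C$ (Theorem 7.1). The other is the brain-computer interface example of [1], which we prove achieves capacity at small noise (Theorem 7.3).

Section II collects notation and cited results, and Section III states the problem. Section IV introduces tameness, the exponents and nondegeneracy. Section V relates reliability to contraction. Section VI proves the rate formula, Section VII applies it, and Section VIII discusses its scope.

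## II. Definitions and Notations

### A. General Conventions

- Logarithms are natural, $\mathbb N=\{0,1,\dots\}$, and $d\ge2$. The letter $c$ denotes positive constants that may change between occurrences.
- A positive sequence $(Z_n)_{n\in\mathbb Z}$ is *subexponential* if $\log Z_n=o(|n|)$. By the ergodic theorem, a stationary sequence is almost surely subexponential if $\log Z_0$ or $\log(Z_1/Z_0)$ is integrable.

### B. Products of Random Matrices

Let $(G_n)$ be a stationary ergodic sequence of invertible $N\times N$ matrices with $\log\|G_n^{\pm1}\|$ integrable. Put $G^{(n)}=G_n\cdots G_1$. Oseledets' theorem [19] gives constants $\gamma_1\le\dots\le\gamma_N$, which we call the *spectrum*, such that almost surely:

- The $i$th largest singular value of $G^{(n)}$ is $e^{-n\gamma_i+o(n)}$.
- Every $v\ne0$ has a *decay rate* $\theta(v)=-\lim\frac1n\log|G^{(n)}v|$.
- The vectors with $\theta(v)\ge t$, together with $0$, form a subspace of dimension $\#\{i:\gamma_i\ge t\}$.

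For a two-sided sequence this filtration comes from an equivariant splitting. The spectrum of a block triangular sequence is the union of the spectra of its diagonal blocks [20].

**Lemma 2.1.** Almost surely, every $d$-dimensional subspace has a basis $\ell_1,\dots,\ell_d$ whose decay rates form a sublist of the spectrum, and for which $\ell_1\wedge\dots\wedge\ell_d$ decays at rate $\sum_i\theta(\ell_i)$.

**Proof:** Choose a basis of the subspace compatible with the filtration, and extend it to a compatible basis $\ell_1,\dots,\ell_N$ of the whole space. Its rates are the spectrum. By Hadamard's inequality,

$$c\,|\det G^{(n)}|\le\Big|\bigwedge_{i\le d}G^{(n)}\ell_i\Big|\prod_{i>d}|G^{(n)}\ell_i|\le\prod_{i\le N}|G^{(n)}\ell_i|.$$

The two outer terms decay at the same rate. ∎

### C. Polynomials

- $J_r$ is the space of real polynomials on $\mathbb R^d$ of degree at most $r$ that vanish at $0$. It carries a rotation-invariant inner product in which different degrees are orthogonal.
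- For $g\in J_r$ and a measurable subset $\Omega$ of the unit ball, the Remez inequality [21] gives
$$\sup_\Omega|g|\ge c\,\mathrm{vol}(\Omega)^r\,\|g\|.\tag{1}$$
- Let $T=(T^1,\dots,T^d)$ be $C^r$ near $x$. Its *Wronskian* $\mathrm{Wr}^r_x(T)\in\bigwedge^dJ_r$ is the wedge product of the degree-$r$ Taylor polynomials of the functions $z\mapsto T^i(x+z)-T^i(x)$. Up to factorials, its coordinates are the determinants $\det(\partial^{\alpha_1}T(x),\dots,\partial^{\alpha_d}T(x))$ with $1\le|\alpha_i|\le r$. We write $\mathrm{Wr}=\mathrm{Wr}^d$.

**Lemma 2.2.** The vectors $\mathrm{Wr}_0(\nabla P)$ span $\bigwedge^dJ_d$ as $P$ ranges over polynomials whose terms have degrees $2,\dots,d+1$.

**Proof:** Take linearly independent $a_1,\dots,a_d\in\mathbb R^d$ and integers $1\le k_i\le d$. For $P=\sum_i(a_i\cdot z)^{k_i+1}/(k_i+1)$,

$$\mathrm{Wr}_0(\nabla P)=\det(a_1,\dots,a_d)\;(a_1\cdot z)^{k_1}\wedge\dots\wedge(a_d\cdot z)^{k_d}.$$

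Powers of linear forms span $J_d$, and independent tuples are dense. ∎

### D. Optimal Transport

Let $\nu$ be the uniform law on a bounded open convex set $\mathsf W$. Let $f$ be a probability density with respect to $\nu$. We use three known facts.

- **(B1)** There is a $\nu$-a.e. unique gradient of a convex function, $T=\nabla\varphi$, with $T\#\nu=f\nu$. This *Brenier map* has an a.e. inverse $S=\nabla u$, where $u=\varphi^*$. It is continuous in $\nu$-measure under weak convergence of $f\nu$ [22].
- **(B2)** If $1/c\le f\le c$, then $S$ and $T$ are inverse Hölder homeomorphisms of $\overline{\mathsf W}$, with bounds depending only on $c$ and $\mathsf W$. Also $\det D^2u=f$ in Alexandrov's sense [23].
- **(B3)** Let a convex function $u$ solve $\det D^2u=f$ on a convex set lying between concentric balls of radii $1$ and $d$, with zero boundary values. Suppose $1/c\le f\le c$ and $\|f\|_{C^k}\le c$, where $k\ge1$. Then $u$ is bounded in $C^{k+1}$ on a ball around its minimum point. The radius and the bound depend only on $d,k,c$ [24].

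## III. The Message Point Communication Problem

### A. System Description

The message $W$ has law $\nu$. A measurable map $\phi$ turns points of $\mathsf W$ into inputs of a memoryless channel $P_{Y|X}$. For $X=\phi(W)$, put $C=I(X;Y)$ and assume $C<\infty$. Let $f_y\nu$ be the law of $W$ given $Y=y$.

When $\phi\#\nu$ is an optimal input law, $C$ is the capacity. Every input law is optimal for the cost $\eta(x)=D(P_{Y|X=x}\|P_Y)$ with budget $C$. We therefore call $C$ the capacity throughout.

A *PM scheme* consists of jointly measurable maps $S_y,T_y:\mathsf W\to\mathsf W$ such that $T_y\#\nu=f_y\nu$ and $S_y\circ T_y=\mathrm{id}$ almost everywhere. It runs as

$$W_1=W,\qquad X_n=\phi(W_n),\qquad W_{n+1}=S_{Y_n}(W_n).$$

The *Brenier scheme* uses the maps of (B1). The weighted quadratic costs of [1] reduce to this case by a linear change of coordinates.

Write $T_{j:n}=T_{Y_j}\circ\dots\circ T_{Y_n}$, with $T_{n+1:n}=\mathrm{id}$. Induction shows that $W_{n+1}$ is uniform and independent of $Y_{1:n}$, so $(W_n,Y_n)$ is a stationary Markov chain [1, Sec. IV]. We extend it to $n\in\mathbb Z$. Then

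$$Y_{-\infty:n}\text{ is i.i.d. and independent of }(W_j,Y_j)_{j>n},\qquad W_j=T_{j:n}(W_{n+1}).\tag{2}$$

In particular, the posterior of $W$ given $Y_{1:n}$ is $\psi_n=T_{1:n}\#\nu$. We call the scheme *ergodic* if the process $(W_n,Y_n)$ is ergodic under the shift.

### B. Reliability and Rate

**Definition 3.1** ([1]). A scheme is *reliable* if $W$ is almost surely a function of $Y_{1:\infty}$.

A reliable scheme is ergodic, because its process is then a factor of an i.i.d. sequence. By martingale convergence, $\psi_n\to\delta_W$ weakly, almost surely.

**Definition 3.2** ([1]). A reliable scheme *achieves rate* $R$ if for every $\epsilon\in(0,1)$ there are open convex sets $A_n\subset\mathsf W$ such that, almost surely,

$$\liminf_n\psi_n(A_n)\ge1-\epsilon,\qquad\liminf_n-\tfrac1n\log\nu(A_n)\ge R.$$

Let $R^*$ be the supremum of the achievable rates, and put $R^*=0$ for an unreliable scheme. The scheme *achieves capacity* if $R^*=C$. Define $R^\circ$ in the same way, with $(\operatorname{diam}A_n)^d$ in place of $\nu(A_n)$. Thus $R^\circ/d$ is the exponential rate at which all coordinates of $W$ are resolved.

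These conditions involve only $\psi_n$. The sets may therefore be taken to be measurable functions of $Y_{1:n}$: choose a nearly smallest one among rational polytopes intersected with $\mathsf W$.

## IV. Tame Schemes and Their Exponents

### A. Tame Schemes

**Definition 4.1.** A scheme is *tame* if for each $r\ge1$ there is a measurable $K=K_r(y,x)\ge2$, with $\mathbb E\log K_r(Y_1,W_2)<\infty$, such that for almost every $(y,x)$:

- $B(x,1/K)\subset\mathsf W$, and $T_y$ is $C^{r+1}$ on this ball;
- the derivatives of $T_y$ of orders $1,\dots,r+1$ have norm at most $K$ on this ball;
- $\|DT_y(x)^{-1}\|\le K$.

The maps may have kinks and jumps, and $\phi$ may be discontinuous.

**Lemma 4.2.** Let $\Sigma$ be a finite union of hyperplanes. Suppose that, uniformly in $y$, the density $f_y$ lies between two positive constants and has bounded derivatives of each order on $\mathsf W\setminus\Sigma$. Then the Brenier scheme is tame.

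**Proof:** Write $S_y=\nabla u$ and $T_y=\nabla\varphi$, and let $\beta$ be the Hölder exponent in (B2). Fix $w$, and let $s=s(w)$ be the smaller of $1/2$ and its distance to $\Sigma\cup\partial\mathsf W$. The point $x=S_y(w)$ lies at distance at least $s^{1/\beta}/c$ from $\partial\mathsf W$. For $|w'-w|\le s$,

$$c^{-1}|w'-w|^{1+1/\beta}\le u(w')-u(w)-x\cdot(w'-w)\le c|w'-w|^{1+\beta}.$$

The upper bound follows from Hölder continuity of $S_y$. For the lower bound, use $u(w')\ge x'\cdot w'-\varphi(x')$ and Hölder continuity of $T_y$. They bound the middle term below by $(x'-x)\cdot(w'-w)-c|x'-x|^{1+\beta}$. Take $x'-x$ parallel to $w'-w$, with length a small multiple of $|w'-w|^{1/\beta}$.

Hence some sublevel set of the middle term lies in $B(w,s/2)$ and contains $B(w,s^c)$. Normalize this set by John's lemma. The normalizing affine map is expanding and has norm at most $s^{-c}$, so the rescaled density still has bounded derivatives. By (B3), the derivatives of $u$ up to any given order are at most $s^{-c}$ on $B(w,s^c)$.

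Since $\det DS_y=f_y\ge1/c$, the inverse function theorem gives bounds of the same form for $T_y$ near $x$. We may therefore take $K_r(Y_1,W_2)=s(W_1)^{-c}$. Its logarithm is integrable because $\nu\{s<t\}\le ct$. ∎

### B. Lyapunov Exponents

Consider a tame ergodic scheme and fix $r\ge d$. Put

$$K_n=K_r(Y_n,W_{n+1}),\qquad t_n(z)=T_{Y_n}(W_{n+1}+z)-W_n,\qquad M_n=Dt_n(0).$$

Write $t_{j:n}=t_j\circ\dots\circ t_n$ and $M_{j:n}=M_j\cdots M_n$.

**Definition 4.3.** The *Lyapunov exponents* $\chi_1\le\dots\le\chi_d$ are the decay rates of the singular values of $M_{1:n}=DT_{1:n}(W_{n+1})$. If $\chi_1\ge0$, let $R_0$ be the sum of the $d$ smallest entries, counted with multiplicity, of the list

$$\alpha\cdot\chi=\alpha_1\chi_1+\dots+\alpha_d\chi_d,\qquad\alpha\in\mathbb N^d\setminus\{0\}.$$

The list contains $\chi_1,2\chi_1,\dots,d\chi_1$, so only indices with $|\alpha|\le d$ matter. Change of variables gives $|\det M_1|\,f_{Y_1}(W_1)=1$, and hence

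$$\chi_1+\dots+\chi_d=C.$$

The smallest entry with $|\alpha|\ge2$ is $2\chi_1$. Therefore

$$R_0\le C,\qquad\text{with equality if and only if }\chi_d\le2\chi_1.\tag{3}$$

To follow curvature as well as stretching, define $L_n:J_r\to J_r$ by letting $L_ng$ be the degree-$r$ Taylor polynomial of $g\circ t_n$. Then $L^{(n)}g=L_n\cdots L_1g$ is the Taylor polynomial of $g\circ t_{1:n}$. From now on, $\theta$ denotes decay rates for this sequence.

**Lemma 4.4.** Suppose $\chi_1\ge0$. The spectrum of $(L_n)$ is $\{\alpha\cdot\chi:1\le|\alpha|\le r\}$. Almost surely the linear forms have a basis $\ell_1,\dots,\ell_d$ whose decay rates

$$\chi_1=\theta_1\le\dots\le\theta_d\le\chi_d$$

form a sublist of this spectrum and satisfy

$$\Theta_r:=\sum_i\theta_i=-\lim_n\frac1n\log\big|\mathrm{Wr}^r_{W_{n+1}}(T_{1:n})\big|.\tag{4}$$

Moreover $R_0\le\Theta_r\le\Theta_d\le C$.

**Proof:** We have $\|L_n^{\pm1}\|\le K_n^c$. The map $L_n$ is block triangular with respect to degree, and its diagonal blocks are $g\mapsto g\circ M_n$. The singular value decomposition of $M_{1:n}$ shows that the block of degree $k$ has spectrum $\{\alpha\cdot\chi:|\alpha|=k\}$.

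Lemma 2.1, applied to the linear forms, now gives (4), $\theta_1\ge\chi_1$ and $\Theta_r\ge R_0$.

Discarding terms of high degree cannot increase a norm. Truncating to degree $d$ gives $\Theta_r\le\Theta_d$. Truncating to degree one gives $\Theta_d\le C$, $\theta_1\le\chi_1$ and $\theta_d\le\chi_d$. ∎

The linear forms need not be invariant under $L_n$, so $\Theta_r$ may be random.

### C. Nondegeneracy

**Definition 4.5.** A tame scheme is *nondegenerate* if the following holds for all $x$ in a set of positive measure. For every linear hyperplane $H\subset\bigwedge^dJ_d$ there is a $k\ge1$ with $\mathbb P(\mathrm{Wr}_x(T_{1:k})\notin H)>0$.

For smooth maps and finitely many outputs, it suffices to find one point and finitely many output words whose Wronskians span. A single nonzero determinant thus certifies the condition.

For $q\ge2$, let $\mathcal C_q$ be the set of $q$-tuples $(p_1,\dots,p_q)$ of positive functions in $C^\infty(\overline{\mathsf W})$ with sum $1$, with the $C^\infty$ topology. We read $p_y(w)$ as $P_{Y|X}(y|\phi(w))$.

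**Theorem 4.6.** The Brenier scheme is tame on all of $\mathcal C_q$, and is nondegenerate on an open dense subset.

**Proof:** Tameness is Lemma 4.2. The bounds in its proof, together with (B1), show that $T_y$ depends continuously on the channel in $C^\infty_{\rm loc}(\mathsf W)$. So the channels with a spanning certificate as above form an open set.

For density, we may assume that $p_1$ is not constant. Then $T=T_1=\nabla\varphi$ moves some point $x_0\in\mathsf W$. Put $x_k=T^k(x_0)$. Since $T$ is injective, no $x_k$ is fixed. Convexity gives

$$\varphi(Tx)-\tfrac12|Tx|^2\ge\varphi(x)-\tfrac12|x|^2+\tfrac12|Tx-x|^2,$$

so the points $x_k$ are distinct.

Let $N=\dim\bigwedge^dJ_d$. For $0\le k<N$, add to $\varphi$ a term $\zeta_k(x)P_k(x-x_k)$. Here the $\zeta_k$ are bump functions with disjoint compact supports in $\mathsf W$, equal to $1$ near $x_k$. The $P_k$ are small polynomials as in Lemma 2.2.

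The new gradient $\hat T$ is a Brenier diffeomorphism of $\mathsf W$, and still sends $x_k$ to $x_{k+1}$ for $k<N$. Let $\hat f$ be the density of $\hat T\#\nu$. Replace $p_1$ by $P_Y(1)\hat f$ and absorb the change into $p_2$. This gives a nearby channel whose first map is $\hat T$.

By the chain rule, $\mathrm{Wr}_{x_0}(\hat T^{k+1})$ is the image of $\mathrm{Wr}_{x_k}(\hat T)$ under an invertible linear map that depends only on $P_0,\dots,P_{k-1}$. The vector $\mathrm{Wr}_{x_k}(\hat T)$ is a polynomial function of $P_k$. By Lemma 2.2, no neighborhood of $P_k=0$ is mapped into a hyperplane. We can therefore choose the $P_k$ one at a time, as small as we wish, so that $\mathrm{Wr}_{x_0}(\hat T),\dots,\mathrm{Wr}_{x_0}(\hat T^N)$ are linearly independent. ∎

## V. Reliability and Contraction

We first show that a reliable scheme has no negative exponent.

**Lemma 5.1.** If a tame scheme is reliable, then $\chi_1\ge0$.

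**Proof:** Suppose $\chi_1<0$. Oseledets' theorem in backward time gives stationary splittings $\mathbb R^d=E_n\oplus F_n$, with $E_n\neq0$, $M_nE_n=E_{n-1}$ and $M_nF_n=F_{n-1}$. It also gives $0<\beta<\beta'$ and $\Gamma\ge1$ such that, with positive probability, both projections have norm at most $\Gamma$ and, for all $k\ge0$,

$$|M_{n-k+1:n}v|\ge\Gamma^{-1}e^{\beta'k}|v|\quad(v\in E_n),\qquad|M_{n-k+1:n}v|\le\Gamma e^{\beta k}|v|\quad(v\in F_n).$$

Choose $k_0$ such that

$$\Gamma^{-1}e^{\beta'k}-2\Gamma\ge\Gamma e^{\beta k}+2\Gamma\qquad(k\ge k_0).\tag{5}$$

By Rokhlin's lemma, we can *mark* a stationary set of such times $n$, with positive density and gaps at least $k_0$.

Suppose $n$ is marked and the preceding marked time is $n-k$. Put $\Pi=K_{n-k+1}\cdots K_n$ and $\tau_n=\Pi^{-3}$. On $B(0,\tau_n)$, the map $t_{n-k+1:n}$ has second derivative at most $k\Pi^2\le\Pi^3$. Its derivative therefore stays within distance $1$ of $M_{n-k+1:n}$ there. At unmarked times put $\tau_n=1$. The blocks between marked times tile $\mathbb Z$, so $\mathbb E\log(1/\tau_n)=3\,\mathbb E\log K_n<\infty$. Define

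$$D_n=\{x\in\mathsf W:|T_{j+1:n}(x)-W_{j+1}|<\tau_j\text{ for }1\le j\le n\}.$$

*The set $D_n$ is small at marked times.* Let $n$ be marked. Consider two points of $B(0,\tau_n)$ whose difference $v=v_E+v_F$ satisfies $|v_F|\le|v_E|$. Their images under $t_{n-k+1:n}$ differ by $M_{n-k+1:n}v$ plus an error of size at most $2|v_E|$. By (5), the new difference satisfies the same cone condition, and its $E$-component has grown by a factor of at least $e^{\beta k}$.

Iterate down to the first marked time $j_0\ge1$. Every line parallel to a fixed vector of $E_n$ then meets $D_n$ in a set of diameter at most $2\Gamma e^{-\beta(n-j_0)}$. Fubini's theorem gives $\nu(D_n)\le ce^{-\beta(n-j_0)}$. Since $n$ is marked with a fixed positive probability,

$$\liminf_n\tfrac1n\,\mathbb E[-\log\nu(D_n)]>0.\tag{6}$$

*Reliability makes $D_n$ large.* Let $Z_j$ be the largest dyadic cube that contains $W_{j+1}$ and has diameter less than $\tau_j$. Its entropy is finite because $\log\tau_j$ is integrable. By reliability, $Z_j$ is a function of the two-sided output sequence. Hence $H(Z_j|Y_{j-k:j+k})\to0$ as $k\to\infty$, and so $H(Z_{1:n}|Y_{1:n})=o(n)$.

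Given $Y_{1:n}$, the point $W_{n+1}$ is uniform. The conditional probability of the realized value of $Z_{1:n}$ is therefore at most $\nu(D_n)$. Thus $\mathbb E[-\log\nu(D_n)]\le H(Z_{1:n}|Y_{1:n})=o(n)$, contradicting (6). ∎

The next lemma is the usual local contraction estimate of Pesin theory; compare [10, Lemma 4.1].

**Lemma 5.2.** Consider a tame ergodic scheme with $\chi_1\ge0$, and let $\delta>0$. For $j\le n$ write $z_j=t_{j+1:n}(z)$. There is a stationary subexponential sequence $Q_n$ such that, almost surely,

$$|z_j|<1/K_j,\qquad|z_j|\le Q_ne^{-(n-j)(\chi_1-2\delta)}|z|\tag{7}$$

in each of the following cases.

1. $2\delta<\chi_1$, $|z|\le b_n$ and $-\infty<j\le n$. Here $b_n\in(0,1]$ is a stationary function of $(W_{n+1},Y_{-\infty:n})$.
2. $n$ is sufficiently large, $|z|\le e^{-3\delta n}$ and $1\le j\le n$.

**Proof:** Put

$$|z|_n=\sup_{k\ge0}e^{k(\chi_1-\delta)}|M_{n-k+1:n}z|,\qquad Q_n=\sup_{|z|=1}|z|_n.$$

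These are finite by the subadditive ergodic theorem. Since $|\log(Q_n/Q_{n-1})|\le\log K_n+c$, the sequence $Q_n$ is subexponential. Also $|z|\le|z|_n$ and $|M_nz|_{n-1}\le e^{-(\chi_1-\delta)}|z|_n$.

Taylor's formula gives $|t_n(z)-M_nz|\le K_n|z|^2$ for $|z|<1/K_n$. For a small constant $c_\delta<1$, it follows that

$$|t_n(z)|_{n-1}\le e^{-(\chi_1-2\delta)}|z|_n\qquad\text{whenever }|z|\le a_n:=\frac{c_\delta}{Q_{n-1}K_n}.$$

By downward induction, (7) holds as long as $Q_ne^{-(n-j)(\chi_1-2\delta)}|z|\le a_j$. The sequence $a_j$ is subexponential, which gives case 2. For case 1, take $b_n=Q_n^{-1}\inf_{k\ge0}a_{n-k}e^{k(\chi_1-2\delta)}>0$. ∎

We will also need a way to prove reliability. The *backward chain* is $U_j=T_{Y'_j}(U_{j-1})$, where the $Y'_j$ are i.i.d. with law $P_Y$ and independent of $U_0$. By (2), its stationary version is $U_j=W_{1-j}$. The *pair chain* $(U_j,U'_j)$ applies the same maps to two starting points.

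**Lemma 5.3.** The pair chain has a stationary law $\pi$, with both marginals $\nu$, that is carried by the diagonal if and only if the scheme is reliable. Under any stationary law, the event $\{U_0\ne U'_0,\ |U_j-U'_j|\to0\}$ has probability zero.

**Proof:** Let $\psi_\infty$ be the law of $W$ given $Y_{1:\infty}$, and put $\pi=\mathbb E[\psi_\infty\otimes\psi_\infty]$. By (2), $\psi_\infty=T_{Y_1}\#\psi'$, where $\psi'$ is the law of $W_2$ given $Y_{2:\infty}$. This is a copy of $\psi_\infty$ independent of $Y_1$, so $\pi$ is stationary. It is carried by the diagonal exactly when $\psi_\infty$ is almost surely a point mass. The last claim follows from Poincaré recurrence. ∎

## VI. The Exact Rate

Consider a tame reliable scheme, so that $\chi_1\ge0$. If $\chi_1>0$, fix $r\ge d$ with $(r+1)\chi_1\ge\chi_d$. If $\chi_1=0$, put $r=d$. Let $\ell_i$ and $\theta_i$ be as in Lemma 4.4, and set

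$$\Theta=\Theta_r,\qquad\kappa=2r+3,\qquad\mathcal E=\{\theta_d\le(r+1)\chi_1\}.$$

If $\chi_1>0$, the event $\mathcal E$ has probability one. If $\chi_1=0$, it equals $\{\Theta=0\}$.

### A. Approximation by Taylor Polynomials

The key estimate says that, in each direction, the Taylor remainder of $t_{1:n}$ decays essentially as fast as the Taylor polynomial itself.

**Lemma 6.1.** Almost surely, for each $i$ with $\theta_i\le(r+1)\chi_1$, all large $n$, and all $z$ covered by either case of Lemma 5.2,

$$\big|\ell_i(t_{1:n}(z))-(L^{(n)}\ell_i)(z)\big|\le e^{-n(\theta_i-\kappa\delta)}|z|^{r+1}.\tag{8}$$

**Proof:** Put $g_j=L^{(j)}\ell_i$. Then

$$\begin{aligned}|g_0(z_0)-g_n(z_n)|&\le\sum_{j=1}^n\big|g_{j-1}(t_j(z_j))-g_j(z_j)\big|\\&\le c\sum_{j=1}^n\|g_{j-1}\|\,K_j^{r+1}\,|z_j|^{r+1}\\&\le e^{o(n)}|z|^{r+1}\sum_{j=1}^ne^{-j\theta_i-(n-j)(r+1)(\chi_1-2\delta)}.\end{aligned}$$

The second line is Taylor's theorem, since $g_j$ is the Taylor polynomial of $g_{j-1}\circ t_j$ and $|z_j|<1/K_j$. The third follows from (7), the definition of $\theta_i$, and the subexponential growth of $K_j$ and $Q_n$. Because $\theta_i\le(r+1)\chi_1$, each summand is at most $e^{-n\theta_i+2(r+1)\delta n}$. ∎

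### B. Achievability

**Lemma 6.2.** Suppose $\chi_1>0$, and let $\epsilon\in(0,1)$ and $0<\delta<\chi_1/2$. Almost surely, for all large $n$, the posterior $\psi_n$ gives mass at least $1-\epsilon$ to the parallelepiped

$$\big\{w:|\ell_i(w-W)|<e^{-n(\theta_i-(\kappa+1)\delta)}\text{ for }1\le i\le d\big\}.\tag{9}$$

**Proof:** By reliability, $T_{j+1:j+k}\#\nu\to\delta_{W_{j+1}}$ as $k\to\infty$. Hence for some $k_0$ the stationary events

$$\mathcal G_j=\big\{(T_{j+1:j+k}\#\nu)\big(B(W_{j+1},b_j)\big)\ge1-\epsilon\text{ for all }k\ge k_0\big\}$$

have positive probability. Let $j=j(n)$ be the last time up to $n-k_0$ at which $\mathcal G_j$ occurs. The ergodic theorem gives $j/n\to1$.

Since $\psi_n=T_{1:j}\#(T_{j+1:n}\#\nu)$, the set $W+t_{1:j}(B(0,b_j))$ has posterior mass at least $1-\epsilon$. By (8) and $\|L^{(j)}\ell_i\|=e^{-j\theta_i+o(j)}$, this set lies in (9) for large $n$. ∎

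### C. The Converse

**Lemma 6.3.** Let $A_n\subset\mathsf W$ be convex sets depending measurably on $Y_{1:n}$. Almost surely, along the times $n$ with $W\in A_n$,

$$\operatorname{diam}A_n\ge e^{-n\chi_1-o(n)},\qquad\text{and, on }\mathcal E,\qquad\nu(A_n)\ge e^{-n\Theta-o(n)}.$$

**Proof:** Fix $\gamma>0$ and $0<\delta<\gamma/\kappa$, and put $s_n=e^{-\gamma n}$. Let $A'_n=T_{1:n}^{-1}(A_n)$. Then $W\in A_n$ exactly when $W_{n+1}\in A'_n$. By (2), $W_{n+1}$ is uniform and independent of $A'_n$.

Divide $\mathbb R^d$ into cubes of diameter $s_n$. Consider the cubes of which $A'_n$ fills a fraction less than $n^{-2}$. The part of $A'_n$ inside them has measure at most $cn^{-2}$. By the Borel–Cantelli lemma, for all large $n$ with $W\in A_n$, the set

$$\Omega_n=\{u:|u|\le1,\ W_{n+1}+s_nu\in A'_n\}$$

has volume at least $n^{-2}/c$.

For $a\in\mathbb R^d$ put $\ell_a=\sum_ia_ie^{n\theta_i}\ell_i$. The linear map $a\mapsto L^{(n)}\ell_a$ has norm at most $e^{o(n)}$. By (4), the product of its singular values is $e^{o(n)}$. Hence $\|L^{(n)}\ell_a\|\ge e^{-o(n)}$, uniformly over unit vectors $a$. On $\mathcal E$, for all unit $a$ and all large $n$ with $W\in A_n$,

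$$\sup_{u\in\Omega_n}|\ell_a(t_{1:n}(s_nu))|\ge e^{-o(n)}s_n^r-d\,e^{\kappa\delta n}s_n^{r+1}>s_n^{r+1}.\tag{10}$$

The first term comes from (1), applied to $u\mapsto(L^{(n)}\ell_a)(s_nu)$. The second comes from (8).

The points $t_{1:n}(s_nu)$ in (10) lie in $A_n-W$. Let $\tilde A_n$ be the image of $A_n-W$ under $w\mapsto(e^{n\theta_i}\ell_i(w))_{i\le d}$. This convex set contains $0$. By (10), it reaches a distance greater than $s_n^{r+1}$ from every hyperplane through $0$. Choosing vertices one at a time, we find in it a simplex of volume at least $s_n^{d(r+1)}/d!$. Therefore

$$\nu(A_n)\ge e^{-n\Theta-d(r+1)\gamma n-o(n)}.$$

For $a=(1,0,\dots,0)$, inequality (10) does not need $\mathcal E$, because $\theta_1=\chi_1$. It gives $\operatorname{diam}A_n\ge e^{-n\chi_1-(r+1)\gamma n-o(n)}$. Now let $\gamma\to0$ along a sequence. ∎

It remains to identify $\Theta$. Here we use the defining feature of PM: past outputs are independent of the encoder's future.

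**Lemma 6.4.** If the scheme is nondegenerate, then $\Theta_d=R_0$ with positive probability. If, for almost every $x$, the law of $\mathrm{Wr}_x(T_{Y_1})$ gives zero mass to every linear hyperplane, then $\Theta_d=R_0$ almost surely.

**Proof:** Let the maps $L_n$ act on $\bigwedge^dJ_d$. The smallest entry of the resulting spectrum is $R_0$. So the vectors that decay faster than $R_0$ under $L_n\cdots L_{k+1}$ form a proper subspace $H_k$. By (4), for every $k$,

$$\Theta_d>R_0\iff\mathrm{Wr}_{W_{k+1}}(T_{1:k})\in H_k.$$

The pair $(W_{k+1},H_k)$ is a function of $(W_j,Y_j)_{j>k}$. Its law does not depend on $k$, and by (2) it is independent of $Y_{1:k}$.

Suppose $\Theta_d>R_0$ almost surely. Then almost every value $(x,H)$ of this pair satisfies $\mathrm{Wr}_x(T_{1:k})\in H$ almost surely, for all $k$. This contradicts nondegeneracy. The second claim follows from the case $k=1$. ∎

### D. The Main Theorem

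**Theorem 6.5.** A tame reliable PM scheme has $\chi_1\ge0$ and satisfies the following.

1. $R^\circ=d\chi_1$.
2. $R^*\ge R_0$. If $\chi_1>0$, then $R^*=\operatorname{ess\,inf}\Theta$, which is a sum of $d$ numbers $\alpha\cdot\chi$ with distinct indices $\alpha$.
3. If $\Theta_d=R_0$ with positive probability, and in particular if the scheme is nondegenerate, then
$$R^*=R_0=\text{the sum of the $d$ smallest numbers }\alpha\cdot\chi,\quad\alpha\in\mathbb N^d\setminus\{0\}.$$

Consequently, a tame reliable scheme with $\chi_d\le2\chi_1$ achieves capacity. A tame nondegenerate scheme with $C>0$ achieves capacity if and only if it is reliable and $\chi_d\le2\chi_1$.

**Proof:** The inequality $\chi_1\ge0$ is Lemma 5.1. If $\chi_1>0$, Lemma 6.2 with $\delta\to0$ gives $R^\circ\ge d\chi_1$ and $R^*\ge\operatorname{ess\,inf}\Theta\ge R_0$. If $\chi_1=0$, then $R_0=d\chi_1=0$, and the lower bounds are trivial.

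Suppose sets $A_n$ satisfy Definition 3.2. Fatou's lemma gives $\liminf_n\mathbb P(W\in A_n)\ge1-\epsilon$. Hence $W\in A_n$ infinitely often with probability at least $1-\epsilon$. Lemma 6.3 then gives $\mathbb P(\mathcal E\cap\{\Theta<R\})\le\epsilon$. Since $\epsilon$ is arbitrary, every achievable $R$ satisfies $R\le\Theta$ almost surely on $\mathcal E$. The same argument gives $R^\circ\le d\chi_1$. This proves 1 and 2.

On the event $\Theta_d=R_0$, Lemma 4.4 gives $\Theta=R_0$, and $\mathcal E$ holds. Together with Lemma 6.4, this proves 3. The final statements follow from (3). ∎

Theorems 4.6 and 6.5 together give the following.

**Corollary 6.6.** For every $\mathsf W$ and every $q\ge2$ there is an open dense subset of $\mathcal C_q$ on which the Brenier scheme achieves capacity if and only if it is reliable and $\chi_d\le2\chi_1$.

In the plane, $R_0=\min(C,3\chi_1)$. There we can say what any exception to the formula must look like.

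**Theorem 6.7.** For a tame reliable Brenier scheme with $d=2$, at least one of the following holds.

1. $R^*=\min(C,3\chi_1)$.
2. For almost every $(y,x)$, the map $T_y$ is affine near $x$.
3. There is a measurable field of lines $e(x)$ with $DT_y(x)\,e(x)=e(T_yx)$ for almost every $(y,x)$.

**Proof:** Assume that 1 fails. By Theorem 6.5, $\chi_2>2\chi_1$, and $\Theta_2>3\chi_1$ almost surely. Work in $J_2$, where the spectrum is $\chi_1,\ 2\chi_1,\ \chi_2,\ \chi_1+\chi_2,\ 2\chi_2$. The polynomials that decay faster than $2\chi_1$ form a three-dimensional space $F$.

Since $\theta_1=\chi_1$, the space $F$ contains a nonzero linear form $\ell$. The linear part of $L^{(n)}\ell$ must decay at rate $\chi_2$. So $F$ also contains the products of $\ell$ with linear forms. By dimension, $F$ consists of the elements of $J_2$ that vanish on the line $e_1=\ker\ell$.

Define $e_n$ in the same way from the process started at time $n$. It is a function of $(W_j,Y_j)_{j\ge n}$, and $e_n=M_ne_{n+1}$. The space $L_1F$ is the corresponding space at time $2$, so $L_1\ell$ vanishes on $e_2$. Hence, at $(y,x)=(Y_1,W_2)$,

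$$\det\big(DT_y(x)u,\ D^2T_y(x)(u,u)\big)=0\qquad\text{for }u\in e_2.\tag{11}$$

Let $p(w)$ be the mass of the largest atom of the law of $e_1$ given $W_1=w$. By the Markov property, the largest atom of the law of $e_1$ given $(W_1,Y_{1:n})$ has mass $p(W_{n+1})$. This sequence is a bounded submartingale, so it converges. It is also stationary and ergodic, so it equals a constant $p$.

If $p>0$, choose an atom $e(W_1)$ measurably. The conditional probability of $\{e_1=e(W_1)\}$ given $(W_1,Y_{1:n})$ is at most $p$, and tends to $1$ on that event. Thus $p=1$, which gives 3.

If $p=0$, recall that $Y_1$ is independent of $(W_2,e_2)$. For almost every $(y,x)$, the cubic form in (11) then vanishes on infinitely many lines, and so vanishes identically. Write $T_y=\nabla\varphi$. The identity says that the gradient of $u\mapsto D^3\varphi(x)(u,u,u)$ is normal to the ellipse $u\cdot D^2\varphi(x)u=1$. This odd function is therefore constant on the ellipse, and hence zero. So $D^2T_y=0$ almost everywhere, which gives 2. ∎

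## VII. Applications and Examples

### A. Weak Isotropic Channels

Let $\mathsf W=(0,1)^d$ and $\phi=\mathrm{id}$. Fix a bandwidth $\Lambda\ge d+1$. For $k\in\mathbb N^d$ with $0<|k|\le\Lambda$, let $c_k$ be $\prod_i\cos(\pi k_iw_i)$, normalized in $L^2(\nu)$. Let $N$ be the number of these indices.

The output is a vector $y=(y_k)$. Its marginal law $P_Y$ is uniform on $[-\sqrt3,\sqrt3]^N$. Given the input $w$, its density with respect to $P_Y$ is

$$f_y(w)=1+\sigma\sum_ky_k\,c_k(w),$$

where $\sigma>0$ is small. Each spatial frequency in the band is thus observed equally weakly. In the next theorem, limits are taken as $\sigma\to0$ and then $\Lambda\to\infty$.

**Theorem 7.1.** For large $\Lambda$ and $\sigma<\sigma_0(\Lambda)$, the Brenier scheme of this channel is tame, ergodic and nondegenerate. Moreover

$$\frac{\chi_i}{C}\to\frac{4i-d}{d(d+2)},\tag{12}$$

and the rates are as follows.

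| Dimension | Reliable | $\lim R^*/C$ | $\lim R^\circ/C$ |
|---|---|---|---|
| $d=2$ | yes | $3/4$ | $1/2$ |
| $d=3$ | yes | $2/5$ | $1/5$ |
| $d=4$ | not determined | $0$ | $0$ |
| $d\ge5$ | no | $0$ | $0$ |

For $d=2,3$ and $R>R^*$, convex decoding sets with $\nu(A_n)\le e^{-nR}$ almost surely contain $W$ only finitely often.

**Proof:** Tameness follows from Lemma 4.2.

*Step 1: the maps.* Let $g$ lie in the span of the $c_k$, viewed on the torus $\mathbb R^d/2\mathbb Z^d$. We seek $T=x+\nabla h$, where $h\in C^{d+2,1/2}$ has mean zero and is even in each coordinate, such that

$$\big(1+g(x+\nabla h)\big)\det(I+D^2h)=1.\tag{13}$$

Near $(0,0)$ the left side is analytic in $(g,h)$ and has mean one. Its derivative in $h$ at $(0,0)$ is the Laplacian $\Delta$. The implicit function theorem gives a solution $h=-\Delta^{-1}g+O(\|g\|^2)$, analytic on a ball around $g=0$. By evenness, $T$ preserves the cube. It is the gradient of a convex function, so it is the Brenier map for $f=1+g$.

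*Step 2: nondegeneracy.* Fix $x\in\mathsf W$. The functions $\cos\pi x_i$ are local coordinates at $x$. Every polynomial of degree at most $d+1$ in them lies in the span of $1$ and the $c_k$. Hence the map from $g$ to the derivatives of $h$ at $x$ of orders $1,\dots,d+1$ is a submersion at $g=0$.

By Lemma 2.2, no nonzero linear functional of $\mathrm{Wr}_x(T)$ vanishes identically in $g$. By analyticity, each vanishes only on a null set. This verifies the stronger hypothesis of Lemma 6.4.

*Step 3: ergodicity.* Let $o$ be the center of the cube. The map $g\mapsto T(o)$ is a submersion at $0$, and $T(x)$ is jointly $C^1$ in $(g,x)$. So there is a ball $B$ around $o$ with

$$\mathbb P(T_Y(x)\in\cdot)\ge c\,\nu(\cdot\cap B)\qquad\text{for all }x\in B.\tag{14}$$

For small $t>0$, the density $\prod_i(1-t\cos2\pi w_i)$ equals $f_y$ for an interior output $y$. Its map $S_y$ acts on each coordinate by $w\mapsto w-\frac{t}{2\pi}\sin2\pi w$. The iterates of $T_y$ therefore send every point of $\mathsf W$ toward $o$. By continuity in $y$, the pair chain brings any two points arbitrarily close to $o$ with positive probability.

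Together with (14), this makes the backward chain irreducible with respect to $\nu(\cdot\cap B)$. Its stationary law is then unique, and the scheme is ergodic [25, Ch. I].

*Step 4: the exponents.* Put $H_k=D^2c_k/(\pi|k|)^2$, and let $\mathrm s_2$ denote the second elementary symmetric function of the eigenvalues. Expanding (13) gives

$$DT_y=I+\sigma\sum_ky_kH_k+\sigma^2D^2h_{2,y}+O(\sigma^3),$$

$$\Delta\,\mathbb E\,h_{2,Y}=v:=\sum_k\Big(c_k^2-\frac{|\nabla c_k|^2}{\pi^2|k|^2}-\mathrm s_2(H_k)\Big).$$

Let $P$ be the orthogonal projection onto a $j$-plane. For a small symmetric matrix $G$, the logarithm of the volume factor of $I+G$ on that plane is

$$\operatorname{tr}(PG)+\tfrac12\operatorname{tr}(PG^2)-\operatorname{tr}\big((PG)^2\big)+O(\|G\|^3).$$

Its mean for $I+G=DT_Y(x)$ is therefore

$$\Phi(x,P)=\sigma^2\Big[\operatorname{tr}(PD^2\Delta^{-1}v)+\sum_k\Big(\tfrac12\operatorname{tr}(PH_k^2)-\operatorname{tr}\big((PH_k)^2\big)\Big)\Big]+O(\sigma^3).\tag{15}$$

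To evaluate the sums, let $a$ and $b$ be continuous Fourier multipliers, homogeneous of degree zero. Expanding the cosines into exponentials gives

$$\sum_ka(D)c_k(x)\,\overline{b(D)c_k(x)}=2^{-d}\sum_s\ \sum_{m\in\mathbb Z^d,\ 0<|m|\le\Lambda}a(m)\overline{b(sm)}\,e^{\mathrm i\pi m\cdot(x-sx)},$$

where $s$ ranges over the $2^d$ changes of coordinate signs.

Suppose $s$ changes the sign of coordinate $i$. Shifting $m_i$ by one multiplies the inner sum by $e^{2\pi\mathrm ix_i}\ne1$, up to an error $o(N)$. That sum is therefore $o(N)$. The term $s=\mathrm{id}$ is a Riemann sum. After division by $N$, the whole expression thus tends to $\mathbb E[a(\xi)\overline{b(\xi)}]$, where $\xi$ is uniform on the unit sphere. The convergence is bounded, so it also holds in $L^2(\nu)$.

The multiplier of $H_k$ is $-\xi\xi^\top$, which has rank one. Hence $v/N\to1-1-0=0$ in $L^2$. The operator $D^2\Delta^{-1}$ is bounded on $L^2$. So the bracket in (15), divided by $N$, tends to

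$$\tfrac12\mathbb E|P\xi|^2-\mathbb E|P\xi|^4=\frac{j}{2d}-\frac{j(j+2)}{d(d+2)},$$

and the supremum of the error over $P$ tends to zero in $L^1(\nu)$.

Now carry an independent uniformly random $j$-plane along the stationary backward chain. Its volume almost surely decays at rate $\chi_1+\dots+\chi_j$. At each step the base point is uniform, and the next output is independent of the point and the plane. So $-(\chi_1+\dots+\chi_j)$ lies between $\int\min_P\Phi\,d\nu$ and $\int\max_P\Phi\,d\nu$. Since $C=\sigma^2N/2+O(\sigma^3)$,

$$\frac{\chi_1+\dots+\chi_j}{C}\to\frac{j(2j+2-d)}{d(d+2)}.$$

Taking differences gives (12).

*Step 5: reliability for $d=2,3$.* Here $\chi_1>0$, so case 1 of Lemma 5.2 applies. Choose $\eta>0$ such that $\mathbb P(U_0\in B,\ b_0>\eta)>0$ for the stationary backward chain.

Start the pair chain at any two points. By Step 3, with positive probability both enter $B$ at mutual distance less than $\eta/2$. The maps are $2$-Lipschitz, so after one more step the distance is less than $\eta$. By (14), the conditional law of the first point then dominates $c\,\nu(\cdot\cap B)$. Thus (7) gives $|U_j-U'_j|\to0$ with positive probability. This holds for every starting pair, so Lemma 5.3 gives reliability.

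*Step 6: the rates.* We apply Theorem 6.5.

- For $d=2$, $\chi/C\to(1,3)/4$, and $R^*=3\chi_1$.
- For $d=3$, $\chi/C\to(1,5,9)/15$, and $R^*=6\chi_1$.
- For $d=4$, either the scheme is unreliable or $R^*\le10\chi_1=o(C)$.
- For $d\ge5$, $\chi_1<0$, and Lemma 5.1 excludes reliability.

The last column of the table follows from $R^\circ=d\chi_1$. The final assertion follows from Step 2 and Lemmas 6.3 and 6.4. ∎

**Corollary 7.2.** In every dimension $d\ge2$ there is a reliable Brenier scheme with $0<R^*<C$.

**Proof:** Write $d$ as a sum of twos and threes, and run the corresponding channels in parallel. The Brenier maps are products, so the scheme is tame and reliable, with $\chi_1>0$. The norms of the Wronskians multiply up to constants, so $\Theta$ is additive by (4). In each factor, $\Theta$ almost surely equals $R_0$, which is positive and less than that factor's capacity. Apply part 2 of Theorem 6.5. ∎

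### B. Zooming over the Quaternary Symmetric Channel

In the brain-computer interface example of [1, Sec. VII-B], $\mathsf W=(0,1)^2$ and the input names the quadrant containing $W_n$. The channel reports it correctly with probability $1-p$. Otherwise it reports one of the other three quadrants, chosen uniformly.

**Theorem 7.3.** There is a $p_0>0$ such that the Brenier scheme for this channel achieves capacity whenever $0<p<p_0$.

**Proof:** The scheme is tame by Lemma 4.2. Let $T^0_y$ be the homothety of ratio $1/2$ from $\mathsf W$ onto the quadrant $\mathsf Q_y$, and let $S_y^0$ be its inverse. By (B1), $T_y\to T^0_y$ in measure as $p\to0$.

Let $(w,x)$, with $w\in\overline{\mathsf Q_y}$, be a limit of points on the graphs of $S_y$. Monotonicity gives $(x-x')\cdot(w-T_y^0x')\ge0$ for all $x'\in\overline{\mathsf W}$. Taking $x'=(x+S_y^0w)/2$ forces $x=S_y^0w$. So $S_y\to S_y^0$ uniformly on $\mathsf Q_y$, and

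$$\zeta(p):=\sup\{|T_yx-T_y^0x|:T_yx\in\mathsf Q_y\}\to0.\tag{16}$$

The density $f_y$ is constant on $\mathsf Q_y$. By (B3), it follows that $T_y\to T^0_y$ in $C^1$ on compact subsets of $\mathsf W$.

*Contraction.* For $0<\eta<1$ define

$$\lambda_y(x)=\sup_{0<|x'-x|<\eta}\frac{|T_yx'-T_yx|}{|x'-x|}.$$

Extend the potential $\varphi$ of $T_y$ to a convex function on the plane with gradient in $\overline{\mathsf W}$. Let $\mathcal M$ be the local maximal function of the measure $\Delta\varphi$. On $B(x,s)$, the nonnegative convex function obtained by subtracting the tangent plane at $x$ from $\varphi$ has mean at most $cs^2\mathcal M(x)$. It is therefore $cs\mathcal M(x)$-Lipschitz on $B(x,s/4)$. Hence $\lambda_y\le c\mathcal M$, and the Hardy–Littlewood inequality gives $\nu\{\lambda_y>t\}\le c/t$, uniformly in $p$ and $\eta$.

So the points within $2\eta$ of $\partial\mathsf W$ contribute $O(\eta\log(1/\eta))$ to $\int\log^+(2\lambda_y)\,d\nu$. Elsewhere $\lambda_y\to1/2$ uniformly. We can thus fix $\eta$ such that, for all small $p$,

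$$\mathbb E\log^+\big(2\lambda_{Y_1}(W_2)\big)\le\tfrac1{10}.\tag{17}$$

By the maximal ergodic theorem, with probability at least $4/5$ all running averages of this quantity along the stationary backward chain are at most $1/2<\log2$. On that event, every point within distance $\eta$ of the starting point converges to its orbit.

*Reliability.* Suppose the scheme is unreliable. The maps are injective, so the normalized off-diagonal part of the law $\pi$ in Lemma 5.3 is stationary. Start the pair chain from it.

Each marginal is a stationary law $h\nu$ with $h$ bounded. Stationarity says that $h(W_1)=\mathbb E[h(W_2)|W_1]$. Comparing second moments gives $h(W_2)=h(W_1)$ almost surely. The probability that a step with output $y$ lands outside $\mathsf Q_y$ is therefore

$$\mathbb E\big[h(W_2)\mathbf 1\{W_1\notin\mathsf Q_{Y_1}\}\big]=\mathbb E\big[h(W_1)\mathbf 1\{W_1\notin\mathsf Q_{Y_1}\}\big]=p.$$

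Fix $k$ with $2^{-k}\sqrt2<\eta/2$. With probability at least $1-2kp$, neither point makes such a step during the first $k$ steps.

Let $U^\circ$ be the image of an independent uniform point under the corresponding $k$ maps $T^0_y$. It is uniform and independent of later outputs. By (16), on the event above both points lie within $2\zeta(p)+\eta/2<\eta$ of $U^\circ$, provided $p$ is small. They then converge to each other with total probability at least $4/5-2kp>0$. This contradicts Lemma 5.3.

*Rate.* Since $\|DT_y\|\le\lambda_y$, inequality (17) gives $\chi_1\ge\log2-1/10$. Hence $3\chi_1>\log4\ge C$, that is, $\chi_2<2\chi_1$. Theorem 6.5 gives $R^*=C$. ∎

## VIII. Discussion and Conclusion

Mutual information fixes only the sum of the Lyapunov exponents of a PM scheme. For a tame reliable scheme, the smallest exponent gives the speed at which the message point is resolved. Under nondegeneracy, the convex rate equals capacity exactly when no direction is resolved more than twice as fast as another.

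The converse concerns localization of the message point, as in Definition 3.2. It does not apply to arbitrary measurable decoding sets. For any ergodic scheme and $R<C$, the set where the posterior density exceeds $e^{nR}$ has measure at most $e^{-nR}$, and it eventually contains $W$. The loss arises because that set is curved, so that no convex region of comparable volume can replace it.

Some questions remain open. We have not determined $R^*$ for degenerate schemes with $\chi_1=0$, or decided reliability for $d=4$ in Theorem 7.1. The threshold in Theorem 7.3 is not explicit, and we do not know whether that scheme achieves capacity at high noise. Finally, Theorem 6.5 gives a concrete target for the design of transport costs: a reliable tame scheme whose exponents lie within a factor of two of each other.
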